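# The Tightest Tractable Fitzpatrick Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitzpatrick losses are convex, share the link function of the corresponding Fenchel-Young losses, and lie below them. Their definition, however, involves a maximization that need not be concave. How much of their extra tightness can be computed? We answer this question exactly for smooth, strongly convex generators with condition number $\kappa>1$. We introduce the relaxed Fitzpatrick loss, a convex loss with the same link that can be evaluated with a dimension-free number of gradient queries. It exceeds the Fitzpatrick loss by a factor of at most

$$R(\kappa)=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,\log\frac{\kappa+3\sqrt\kappa}{1+3\sqrt\kappa}.$$

Achieving any smaller factor takes exponentially many queries and is NP-hard. The relaxed loss is also optimal pointwise, among tractable upper bounds that ignore perfectly predicted coordinates. If the loss may not depend on curvature bounds, the Fenchel-Young loss is the only tractable member of the Fitzpatrick family that ignores such coordinates.

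## 1 Introduction

A convex generator $\Omega$ defines a link function $\nabla\Omega^*$, which turns model outputs into predictions. The usual way to train a model with this link is to minimize the Fenchel-Young loss [2]. Rakotomandimby, Chancelier, De Lara and Blondel [1] observed that monotone operator theory supplies another convex loss with the same link, the Fitzpatrick loss. It is the smallest member of a family that also contains the Fenchel-Young loss. They computed it for the sparsemax and softmax links, and called for a systematic study of losses that share a link.

The two losses are computed in different ways. Evaluating a Fenchel-Young loss is a convex problem for every $\Omega$. A Fitzpatrick loss is convex in the model output, but its value is the maximum of a function that may be nonconcave. This function is concave when the Bregman divergence of $\Omega$ is convex in its second argument, as in the examples of [1]. For general generators, what is the tightest loss in the family that can still be computed?

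In this paper, we identify that loss. Our results are as follows.

- We introduce the **relaxed Fitzpatrick loss**. It is convex, has the same link, and lies between the Fitzpatrick and Fenchel-Young losses. The number of queries needed to evaluate it does not depend on the dimension.
- We show that it is the **pointwise smallest tractable** upper bound on the Fitzpatrick loss, under a mild invariance condition. We deduce a **computational characterization of Fenchel-Young losses**.
- We prove that $R(\kappa)$ is the **exact approximation threshold** of the Fitzpatrick loss in the query model, and that every smaller ratio is NP-hard.
- We show that **training** with a Fitzpatrick loss takes exponentially many queries in the worst case, even with one sample and with $\kappa$ arbitrarily close to $1$.

## 2 Background

### 2.1 Convex analysis

All norms are Euclidean. We write $\Omega^*$ for the Fenchel conjugate of $\Omega$, and $\partial\Omega$ for its subdifferential, viewed as a set of pairs. The indicator of a set $\mathcal C$ is $\iota_{\mathcal C}$. The support function of a set $K$ is $h_K(z)=\sup_{w\in K}\langle w,z\rangle$.

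For $0<\mu<\beta$, let $\mathcal F_{\mu,\beta}$ be the class of **$\mu$-strongly convex and $\beta$-smooth** functions $\Omega:\mathbb R^k\to\mathbb R$, in any dimension $k$. This means that $\Omega-\frac\mu2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-\Omega$ are convex. We set

$$\kappa=\frac\beta\mu,\qquad \nu=\sqrt{\mu\beta},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in(0,1),$$

so that

$$\mu(1+q)=\nu(1-q),\qquad \beta(1-q)=\nu(1+q).\tag{1}$$

### 2.2 Fenchel-Young and Fitzpatrick losses

For a target $y$ and a model output $\theta$, the **Fenchel-Young loss** and the **Fitzpatrick loss** are

$$L_{\Omega\oplus\Omega^*}(y,\theta)=\Omega(y)+\Omega^*(\theta)-\langle y,\theta\rangle,$$

$$L_{F[\partial\Omega]}(y,\theta)=\sup_{(y',\theta')\in\partial\Omega}\langle y'-y,\theta-\theta'\rangle.$$

We call $L$ a **representative loss** of $\Omega$ if it is nonnegative, it vanishes on $\partial\Omega$, and $L(y,\theta)+\langle y,\theta\rangle$ is jointly convex and lower semicontinuous (l.s.c.). These sums form the **Fitzpatrick family** [3, 4].

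Fitzpatrick [3] proved that $L_{F[\partial\Omega]}$ is the smallest representative loss, and that it vanishes only on $\partial\Omega$. For $\Omega\in\mathcal F_{\mu,\beta}$, every representative loss is therefore convex in each argument, and is zero exactly when $y=\nabla\Omega^*(\theta)$.

Closed forms for particular generators appear in [1, 6]. The Fitzpatrick functions of order $m$ [5] give representative losses between the two above. Armeniakos and Daniilidis [7] characterized the generators that have only one representative loss.

For general generators, Carlier [8] bounded $L_{F[\partial\Omega]}$ from below using one proximal step. His bound was refined and extended in [9, 10, 11], where $L_{F[\partial\Omega]}$ is also called the Haraux function. To our knowledge, the best approximation achievable by an efficient algorithm has not been determined before.

### 2.3 Query complexity

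A **query** returns, at a chosen point, one of the following: $(\Omega,\nabla\Omega)$, or $(\Omega^*,\nabla\Omega^*)$, or $\operatorname{prox}_{t\Omega}$ for a chosen $t>0$. Our algorithm uses only the first kind, while our lower bounds allow all three. Algorithms know $\mu$ and $\beta$. They may be randomized, and must then succeed with probability at least $2/3$.

Several of our tools come from earlier work.

- The reduction of $\mathcal F_{\mu,\beta}$ to general convex functions also underlies the interpolation theorem of Taylor, Hendrickx and Glineur [13].
- Hiding a random direction is a standard way to prove query lower bounds, for instance for the radius of a convex body [14].
- Hardness of maximizing a quadratic or a norm over a polytope goes back to [15, 16].
- Converting the gap of a relaxation into a matching hardness result follows a pattern established by Raghavendra [17] and Vondrák [18].

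The maximization defining $L_{F[\partial\Omega]}$ also resembles revenue maximization, which is known to be hard in combinatorial pricing models [19]. Our extremal generator is modeled on the equal-revenue demand curve of that literature.

## 3 Relaxed Fitzpatrick losses

### 3.1 Definition and properties

The Fitzpatrick loss maximizes over $\partial\Omega$, a set that is usually nonconvex. We replace this constraint with a penalty built from the curvature bounds.

> **Definition 1** (Relaxed Fitzpatrick loss). For $\Omega\in\mathcal F_{\mu,\beta}$, the *upper loss* is
> $$\overline L_\Omega(y,\theta)=\frac1q\sup_{z_1,z_2}\Big\{\Omega(z_2)-\Omega(z_1)-\langle z_2-z_1,\theta\rangle-\frac\beta2\|z_2-y\|^2+\frac\mu2\|z_1-y\|^2\Big\}.\tag{2}$$
> The *relaxed Fitzpatrick loss* is
> $$\underline L_\Omega(y,\theta)=\sup_{y',\theta'\in\mathbb R^k}\Big\{\langle y'-y,\theta-\theta'\rangle-\overline L_\Omega(y',\theta')\Big\}.\tag{3}$$

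Both losses depend on $(\mu,\beta)$, and the upper loss may be infinite.

The penalty can be read as the cost of moving $(y',\theta')$ onto the graph by adding a coordinate. Whenever $\nu s^2>\overline L_\Omega(y',\theta')$, the generator has an extension to $\mathbb R^{k+1}$, in the same class, whose gradient at $(y',s)$ is $(\theta',\nu s)$ (Lemma 2). This point contributes $\langle y'-y,\theta-\theta'\rangle-\nu s^2$ to the Fitzpatrick loss of the extension. In high dimension, an efficient algorithm cannot rule out that such a coordinate exists.

> **Proposition 1** (Properties). Let $\Omega\in\mathcal F_{\mu,\beta}$.
> 1. **Convexity and link:** $\underline L_\Omega$ and $\overline L_\Omega$ are representative losses of $\Omega$.
> 2. **Ordering:** $L_{F[\partial\Omega]}\le\underline L_\Omega\le\frac{1+q}2L_{\Omega\oplus\Omega^*}$ and $L_{\Omega\oplus\Omega^*}\le q\,\overline L_\Omega$.
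> 3. **Limit:** if $\Omega$ is held fixed while $\mu\to0$ and $\beta\to\infty$, then both $\underline L_\Omega$ and $\overline L_\Omega$ converge pointwise to $L_{\Omega\oplus\Omega^*}$.

See Appendix A.2 for the proof. By item 1, the objective in (3) is **jointly concave** in $(y',\theta')$. It can be maximized without solving (2) in an inner loop.

> **Proposition 2** (Dimension-free evaluation). With $2N+1$ queries to $(\Omega,\nabla\Omega)$, one can compute a pair $(y',\theta')$ and its objective value $\widehat\ell$ in (3), with
> $$\Big(1-\frac{17\kappa^2}N\Big)\underline L_\Omega(y,\theta)\le\widehat\ell\le\underline L_\Omega(y,\theta).$$

The algorithm is a proximal gradient method, described and analyzed in Appendix A.3. The objective in (3) is affine in $\theta$ with slope $y'-y$. Hence $y'-y$ is also an approximate subgradient of the loss, with the same error.

### 3.2 Example

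> **Proposition 3** (Squared loss). For $\Omega=\frac\nu2\|\cdot\|^2$,
> $$\underline L_\Omega=\frac1{2-q^2}\,L_{\Omega\oplus\Omega^*},\qquad \overline L_\Omega=\frac1{q^2}\,L_{\Omega\oplus\Omega^*}.$$

The computation is in Appendix A.4. As $\kappa$ goes from $1$ to $\infty$, the factor $1/(2-q^2)$ goes from $1/2$, its value for the Fitzpatrick loss [1], to $1$.

### 3.3 Relation with Fitzpatrick losses

> **Proposition 4** (Exact relaxation gap). For every $\Omega\in\mathcal F_{\mu,\beta}$,
> $$L_{F[\partial\Omega]}\le\underline L_\Omega\le R(\kappa)\,L_{F[\partial\Omega]},\qquad R(\kappa)=\frac1q\log\frac{\kappa+3\sqrt\kappa}{1+3\sqrt\kappa}.$$
> There is a one-dimensional $\Omega_\star\in\mathcal F_{\mu,\beta}$ with $L_{F[\partial\Omega_\star]}(0,0)=1$ and $\underline L_{\Omega_\star}(0,0)=R(\kappa)$.

See Appendix A.5 for the proof. Proposition 3 implies $R(\kappa)\ge2/(2-q^2)>1$. For large $\kappa$, we have $R(\kappa)=\frac12\log\kappa-\log3+o(1)$. The following values show how slowly it grows.

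| $\kappa$ | $4$ | $9$ | $100$ | $10^4$ |
|---|---|---|---|---|
| $R(\kappa)$ | $1.070$ | $1.176$ | $1.752$ | $3.604$ |

### 3.4 Relation with Fenchel-Young losses

We now compare $\underline L$ with every other way of building a loss from a generator. For $z\in\mathbb R^n$, define the **padded generator**

$$\Omega^{[n]}(y,z)=\Omega(y)+\frac\nu2\|z\|^2.$$

> **Definition 2** (Loss rules). A *rule* on $\mathcal F_{\mu,\beta}$ assigns a real-valued loss $L_\Omega$ to each generator in the class.
> - It is **representative** if each $L_\Omega$ is a representative loss of $\Omega$.
> - It is **stable** if $L_{\Omega^{[n]}}((y,0),(\theta,0))=L_\Omega(y,\theta)$ for all $\Omega,n,y,\theta$.
> - It is **tractable** if, for all $\eta,D>0$, some algorithm making $e^{o(k)}$ queries in dimension $k$ computes $L_\Omega(y,\theta)$ to additive error $\eta$ whenever $\|y\|,\|\theta\|,\|\nabla\Omega(y)\|\le D$.

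Stability says that appending perfectly predicted regression outputs leaves the loss unchanged. It holds for every representative rule that is additive over independent blocks of coordinates. This includes the Fenchel-Young loss, the Fitzpatrick losses of all orders, and $\underline L$.

> **Proposition 5** (The range of tractable losses). Let $L$ be a tractable rule on $\mathcal F_{\mu,\beta}$. Fix $\Omega,y,\theta$ and put $\ell_n=L_{\Omega^{[n]}}((y,0),(\theta,0))$.
> 1. If $L$ is an upper bound on the Fitzpatrick loss for every generator, then $\liminf_n\ell_n\ge\underline L_\Omega(y,\theta)$.
> 2. If $L$ is representative, then also $\limsup_n\ell_n\le\overline L_\Omega(y,\theta)$.
>
> Moreover, $\underline L$ is the smallest tractable, stable, representative rule, and $\overline L$ is the pointwise supremum of all such rules.

The proof is in Appendix A.6. Item 1 does not require the loss to be convex. Proposition 5 is a computational counterpart of Fitzpatrick's theorem: once tractability and stability are required, the smallest representative loss is $\underline L$.

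The Fenchel-Young and Fitzpatrick losses depend on $\Omega$ alone, with no reference to curvature bounds. A tractable rule of this kind must satisfy Proposition 5 for arbitrarily loose bounds, and then only one possibility remains.

> **Proposition 6** (Characterization of Fenchel-Young losses). Let $L$ assign a real-valued representative loss to every smooth, strongly convex generator. Suppose that $L$ is stable under padding by $\frac12\|z\|^2$. Then $L$ is tractable on every class $\mathcal F_{\mu,\beta}$ if and only if $L_\Omega=L_{\Omega\oplus\Omega^*}$ for every $\Omega$.

See Appendix A.7 for the proof. The algorithm and its cost may depend arbitrarily on $(\mu,\beta)$. Only the loss is required to be independent of them.

For example, the Fitzpatrick loss of order $m\ge2$ equals $\frac{m-1}mL_{\Omega\oplus\Omega^*}$ when $\Omega=\frac12\|\cdot\|^2$ [5]. Each finite order is therefore intractable on some class $\mathcal F_{\mu,\beta}$.

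## 4 Complexity of Fitzpatrick losses

### 4.1 Evaluation

An algorithm has **ratio** $\rho\ge1$ if it returns a number between $L_{F[\partial\Omega]}(y,\theta)$ and $\rho\,L_{F[\partial\Omega]}(y,\theta)$.

> **Proposition 7** (Exact approximation threshold). Fix $0<\mu<\beta$ and $\rho\ge1$.
> 1. If $\rho>R(\kappa)$, ratio $\rho$ is achieved on $\mathcal F_{\mu,\beta}$ with $O\big(\kappa^2\rho/(\rho-R(\kappa))\big)$ queries, in every dimension.
> 2. If $\rho<R(\kappa)$, there is $\gamma>0$ such that ratio $\rho$ requires at least $\frac16e^{\gamma(k-1)}$ queries in every dimension $k\ge2$.
> 3. If $\rho<R(\kappa)$ and $\mu,\beta$ are rational, there are generators $\Omega_I\in\mathcal F_{\mu,\beta}$, indexed by binary strings $I$, for which achieving ratio $\rho$ at $(0,0)$ is NP-hard. Their values and gradients can be computed to accuracy $2^{-p}$ in time polynomial in $|I|$, $p$ and the size of the argument.

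The proof is in Appendix A.8. By item 3, the difficulty persists when the algorithm can read an efficient program for the generator.

### 4.2 Training

A loss can sometimes be minimized without being evaluated. We therefore consider the ridge-regularized training objective of [1] directly. With one sample, one feature equal to $1$, and target $0$, it is

$$\mathcal R(\theta)=L_{F[\partial\Omega]}(0,\theta)+\frac\lambda2\|\theta\|^2.$$

> **Proposition 8** (Lower bound for training). For all $0<\mu<\beta$, there are $\lambda,\eta,D,\gamma>0$ with the following property. For all large $k$, minimizing $\mathcal R$ to additive error $\eta$ requires at least $e^{\gamma k}$ queries in the worst case over $\Omega\in\mathcal F_{\mu,\beta}$ on $\mathbb R^k$ with $\|\nabla\Omega(0)\|\le D$.

See Appendix A.9 for the proof. The bound holds although $\mathcal R$ is strongly convex.

### 4.3 Constrained generators

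Let $\Omega=\Psi+\iota_{\mathcal C}$, where $\Psi\in\mathcal F_{\mu,\beta}$ and $\mathcal C$ is nonempty, closed and convex. For $y\in\mathcal C$, define $\underline L^{\mathcal C}_\Psi(y,\theta)$ by applying (3) to $\Psi$ with the restriction $y'\in\mathcal C$. This is still a concave maximization, and its value is convex in $\theta$.

> **Proposition 9** (Constrained generators). On $\mathcal C\times\mathbb R^k$,
> $$L_{F[\partial\Omega]}\le\underline L^{\mathcal C}_\Psi\le\min\Big\{L_{\Omega\oplus\Omega^*},\ \big(R(\kappa)+\tfrac q2\big)L_{F[\partial\Omega]}\Big\}.$$
> When $\mathcal C$ is the probability simplex, every ratio $\rho<R(\kappa)$ requires exponentially many queries to $\Psi$, and is NP-hard for rational $\mu,\beta$.

The proof is in Appendix A.10. For $\Psi=\frac12\|\cdot\|^2$ on the simplex, letting $\mu,\beta\to1$ recovers the Fitzpatrick sparsemax loss of [1].

## 5 Conclusion

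For smooth, strongly convex generators, the relaxed Fitzpatrick loss is the tightest tractable, stable member of the Fitzpatrick family. Its worst-case gap $R(\kappa)$ is the approximation threshold of the Fitzpatrick loss itself. Without curvature bounds in the definition of the loss, the Fenchel-Young loss is the only tractable, stable member.

Our lower bounds concern procedures that handle a whole class of generators. They are compatible with the formulas in [1], which use the structure of particular generators. We have not determined the exact threshold under constraints, nor studied the statistical or empirical performance of the relaxed loss.

## A Proofs

Replacing $\Omega$ by $x\mapsto\Omega(y_0+x)-\langle x,\theta_0\rangle+\text{const}$ preserves $\mathcal F_{\mu,\beta}$. It translates the arguments of $L_{\Omega\oplus\Omega^*}$, $L_{F[\partial\Omega]}$, $\underline L_\Omega$ and $\overline L_\Omega$ by $(y_0,\theta_0)$. We use this to move points to the origin.

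### A.1 Lemmas

Let $\sigma=(\beta-\mu)/q=(\sqrt\beta+\sqrt\mu)^2$, and define the invertible linear map

$$T(a,b)=(a+b,\ \mu a+\beta b).$$

> **Lemma 1** (Change of variables). The formula
> $$\Omega(z)=\frac\mu2\|z\|^2+(\beta-\mu)\min_a\Big\{\psi(a)+\frac12\|z-a\|^2\Big\}\tag{4}$$
> defines a bijection between proper convex l.s.c. functions $\psi$ and generators $\Omega\in\mathcal F_{\mu,\beta}$. Moreover:
> 1. $\partial\Omega=T(\partial\psi)$. If $b\in\partial\psi(a)$ and $z=a+b$, the minimum in (4) is attained at $a$.
> 2. For all $a,b$, with $(y,\theta)=T(a,b)$,
> $$\overline L_\Omega(y,\theta)=\sigma\big(\psi(a)+\psi^*(b)-\langle a,b\rangle\big),\tag{5}$$
> $$\overline L_\Omega(y,\theta)+\langle y,\theta\rangle=\sigma\big(\psi(a)+\psi^*(b)\big)+\|\sqrt\mu\,a-\sqrt\beta\,b\|^2.\tag{6}$$

**Proof.** Put $M=(\Omega-\frac\mu2\|\cdot\|^2)/(\beta-\mu)$ and $\widetilde M=\frac12\|\cdot\|^2-M$. Then $\Omega\in\mathcal F_{\mu,\beta}$ exactly when both functions are convex. By Moreau's theorem [12, Chapters 14 and 18], this holds exactly when $M$ is the Moreau envelope of a unique proper convex l.s.c. function $\psi$. In that case, $\widetilde M$ is the envelope of $\psi^*$. Thus

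$$M^*=\psi^*+\tfrac12\|\cdot\|^2,\qquad \widetilde M^*=\psi+\tfrac12\|\cdot\|^2.$$

Each $z$ decomposes uniquely as $a+b$ with $b\in\partial\psi(a)$. Here $a=\operatorname{prox}_\psi(z)$ and $b=\operatorname{prox}_{\psi^*}(z)=\nabla M(z)$. Hence $\nabla\Omega(z)=\mu a+\beta b$, which proves item 1.

For item 2, note that $\beta y-\theta=(\beta-\mu)a$ and $\theta-\mu y=(\beta-\mu)b$. Maximizing separately over $z_2$ and $z_1$ in (2) gives

$$q\,\overline L_\Omega(y,\theta)=(\beta-\mu)\Big(\widetilde M^*(a)+M^*(b)-\tfrac12\|a+b\|^2\Big),$$

which is (5). Adding the identity $\langle a+b,\mu a+\beta b\rangle=\sigma\langle a,b\rangle+\|\sqrt\mu\,a-\sqrt\beta\,b\|^2$ gives (6). ∎

> **Lemma 2** (Hiding points of the graph). Let $\Omega\in\mathcal F_{\mu,\beta}$ be defined on $\mathbb R^k$. Suppose that $(y',\theta')$, $s>0$ and $\varepsilon\in(0,1)$ satisfy
> $$\overline L_\Omega(y',\theta')\le(1-\varepsilon^2)\,\nu s^2.\tag{7}$$
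> For every nonempty compact convex subset $K$ of the unit ball of $\mathbb R^n$, there is $\Omega_K\in\mathcal F_{\mu,\beta}$ on $\mathbb R^{k+n}$ such that:
> 1. $\Omega_K$ and $\Omega^{[n]}$ have the same value and gradient at every $(y,z)$ with $h_K(z)\le\varepsilon\|z\|$.
> 2. $\nabla\Omega_K(y',sw)=(\theta',\nu sw)$ for every unit vector $w\in K$.

**Proof.** Let $\psi$ correspond to $\Omega$ under (4), and write $(y',\theta')=T(a,b)$. Put $c=\sqrt{\mu/\beta}$ and $\alpha=s/(1+c)$. Since $\mu+\beta c=\nu(1+c)$, the padded generator corresponds to

$$\psi_0(x,u)=\psi(x)+\tfrac c2\|u\|^2,\qquad\text{with}\qquad \psi_0^*(p,r)=\psi^*(p)+\tfrac1{2c}\|r\|^2.$$

We also have $T(\alpha w,c\alpha w)=(sw,\nu sw)$ and $\sigma c\alpha^2=\nu s^2$. By (5), assumption (7) becomes

$$\psi(a)+\psi^*(b)-\langle a,b\rangle\le(1-\varepsilon^2)c\alpha^2.\tag{8}$$

Set $v=\psi(a)+\frac12c\alpha^2\varepsilon^2$, and define the finite convex functions

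$$A(x,u)=v+\langle b,x-a\rangle+c\alpha\big(h_K(u)-\alpha\big),$$

$$B(p,r)=\langle a,p\rangle+\alpha h_K(r)-v.$$

Then

$$\chi=\big(\max\{\psi_0^*,B\}\big)^*,\qquad \psi_K=\max\{A,\chi\}\tag{9}$$

are proper, convex and l.s.c., and $\chi\le\psi_0$. Let $\Omega_K$ correspond to $\psi_K$ under (4).

*Item 1.* If $h_K(u)\le\varepsilon\|u\|$, then $c\alpha h_K(u)-\frac c2\|u\|^2\le\frac12c\alpha^2\varepsilon^2$. By (8),

$$A(x,u)-\psi_0(x,u)\le v+\psi^*(b)-\langle a,b\rangle+\tfrac12c\alpha^2\varepsilon^2-c\alpha^2\le0.\tag{10}$$

Similarly, if $h_K(r)\le\varepsilon\|r\|$, then

$$B(p,r)-\psi_0^*(p,r)\le\psi(a)+\tfrac12c\alpha^2\varepsilon^2-v=0.\tag{11}$$

Now suppose $h_K(z)\le\varepsilon\|z\|$. Decompose $(y,z)=(x,u)+(p,r)$ with $(p,r)\in\partial\psi_0(x,u)$. Both $u=z/(1+c)$ and $r=cu$ are positive multiples of $z$, so (10) and (11) apply.

By (11), the affine function $m=\langle\cdot,(p,r)\rangle-\psi_0^*(p,r)$ satisfies $m\le\chi\le\psi_K$ everywhere. By (10) and $\chi\le\psi_0$,

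$$\psi_K(x,u)\le\psi_0(x,u)=m(x,u).$$

Thus $\psi_K(x,u)=\psi_0(x,u)$ and $(p,r)\in\partial\psi_K(x,u)$. Lemma 1 gives the claim.

*Item 2.* Since $w\in K$, we have $B\ge\langle(a,\alpha w),\cdot\rangle-v$, and so $\chi(a,\alpha w)\le v$. Since $h_K(w)=1$, we have $A(a,\alpha w)=v$. Hence $\psi_K(a,\alpha w)=v$. For all $(x,u)$,

$$\psi_K(x,u)\ge A(x,u)\ge v+\langle b,x-a\rangle+\langle c\alpha w,u-\alpha w\rangle.$$

Therefore $(b,c\alpha w)\in\partial\psi_K(a,\alpha w)$, and applying $T$ finishes the proof. ∎

> **Lemma 3** (Indistinguishability). In Lemma 2, let $w$ be uniform on $\{\pm n^{-1/2}\}^n$, and let $K=\{w\}$ or $K=[-w,w]$. Run an algorithm making at most $N$ queries on $\Omega^{[n]}$ and on $\Omega_K$, with the same input and random seed, both independent of $w$. The two outputs differ with probability at most $2Ne^{-\varepsilon^2n/2}$.

**Proof.** Fix the seed and consider the run on $\Omega^{[n]}$. Each answer is certified by the value and gradient of the generator at one point $(y_j,z_j)$. This is either the query point, or the unique solution of the first-order condition defining the conjugate or proximal map.

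These points do not depend on $w$. By Hoeffding's inequality,

$$\Pr\big(|\langle w,z_j\rangle|>\varepsilon\|z_j\|\big)\le2e^{-\varepsilon^2n/2}.$$

If none of these events occurs, item 1 of Lemma 2 shows that every answer is also the correct answer for $\Omega_K$. The two runs then coincide. A union bound concludes. ∎

### A.2 Proof of Proposition 1 (properties)

**The upper loss.** By (5) and item 1 of Lemma 1, $\overline L_\Omega$ is nonnegative and vanishes on $\partial\Omega$. By (6), it is representative. Taking $z_2=y$ in (2) and dropping the last term gives $q\overline L_\Omega\ge L_{\Omega\oplus\Omega^*}$.

**The relaxed loss.** Restricting (3) to $\partial\Omega$ gives $\underline L_\Omega\ge L_{F[\partial\Omega]}$.

For the upper bound, assume $y=\theta=0$, and put $E=L_{\Omega\oplus\Omega^*}(0,0)=\Omega(0)-\min\Omega$. For any $(x,g)$, choosing $z_1=0$ and $z_2=x-g/\beta$ in (2) gives

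$$q\,\overline L_\Omega(x,g)\ge-E-\langle x,g\rangle+\frac{\|g\|^2}{2\beta}+\frac\mu2\|x\|^2\ge-E-(1+\kappa^{-1/2})\langle x,g\rangle.$$

Since $1+\kappa^{-1/2}=2/(1+q)$ and $q(1+q)/2\le1$, it follows that

$$-\langle x,g\rangle-\overline L_\Omega(x,g)\le\frac{1+q}2E.$$

This proves item 2. In particular, $\underline L_\Omega$ vanishes on $\partial\Omega$. Finally, $\underline L_\Omega(y,\theta)+\langle y,\theta\rangle$ is a supremum of affine functions of $(y,\theta)$, which completes item 1.

**The limit.** Let $\Omega\in\mathcal F_{\mu_0,\beta_0}$, with $\mu<\mu_0$ and $\beta>\beta_0$. Put $f(x)=\Omega(y+x)-\Omega(y)-\langle x,\theta\rangle$ and $r=\nabla f(0)$. Then

$$q\,\overline L_\Omega(y,\theta)=\sup_x\Big\{f(x)-\frac\beta2\|x\|^2\Big\}+\sup_x\Big\{\frac\mu2\|x\|^2-f(x)\Big\}.$$

The first supremum is at most $\|r\|^2/(2(\beta-\beta_0))$. The second can be restricted to $\|x\|\le2\|r\|/(\mu_0-\mu)$, since its objective is zero at the origin and negative outside this ball. It is therefore at most

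$$L_{\Omega\oplus\Omega^*}(y,\theta)+\frac{2\mu\|r\|^2}{(\mu_0-\mu)^2}.$$

Together with item 2 and $q\to1$, this gives $\overline L_\Omega\to L_{\Omega\oplus\Omega^*}$.

Now choose $y'=\nabla\Omega^*(\theta)$ and $\theta'=\nabla\Omega(y)$ in (3). We obtain

$$\liminf\underline L_\Omega(y,\theta)\ge\langle y'-y,\theta-\theta'\rangle-L_{\Omega\oplus\Omega^*}(y',\theta')=L_{\Omega\oplus\Omega^*}(y,\theta).$$

Item 2 supplies the matching upper bound. ∎

### A.3 Proof of Proposition 2 (evaluation)

After one query and a translation, assume $y=0$, $\Omega(0)=0$ and $\nabla\Omega(0)=0$. Then $\psi$ and $\psi^*$ are nonnegative and vanish at $0$. For $p=(a,b)$, define

$$\Phi(p)=\psi(a)+\psi^*(b),\qquad Q(p)=\frac{\|\sqrt\mu\,a-\sqrt\beta\,b\|^2-\langle a+b,\theta\rangle}\sigma,$$

and $J=\Phi+Q$. By (6), the objective in (3) at $T(p)$ is $-\sigma J(p)$. Write $\ell=\underline L_\Omega(0,\theta)=-\sigma\inf J$.

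**Algorithm.** Starting from $p_0=0$, iterate

$$p_{j+1}=\operatorname{prox}_\Phi\big(p_j-\nabla Q(p_j)\big),$$

and return $T(p_N)$ and $\widehat\ell=-\sigma J(p_N)$. By Lemma 1, a query at $z$ gives

$$a=\operatorname{prox}_\psi(z)=\frac{\beta z-\nabla\Omega(z)}{\beta-\mu},\qquad b=\operatorname{prox}_{\psi^*}(z)=z-a.$$

It also gives $\psi(a)$ through (4), and $\psi^*(b)=\langle a,b\rangle-\psi(a)$. Each iteration therefore costs two queries, including the evaluation of $J$.

**Size of a minimizer.** Since $\Phi\ge\max\{0,\langle a,b\rangle\}$ and $\sigma\ge2\nu$, we have $\sigma\Phi\ge2\nu\langle a,b\rangle$. Hence

$$\sigma J(p)\ge\mu\|p\|^2-\sqrt2\,\|p\|\,\|\theta\|.$$

So $J$ has a minimizer $p^\star$. As $J(p^\star)\le J(0)=0$, it satisfies $\|p^\star\|^2\le2\|\theta\|^2/\mu^2$.

Testing $y'=\theta/(2\beta)$ in the Fitzpatrick loss gives $\ell\ge\|\theta\|^2/(4\beta)$. With $\sigma\le4\beta$, we obtain $\frac\sigma2\|p^\star\|^2\le16\kappa^2\ell$.

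**Convergence.** The function $Q$ is convex and smooth, with constant $2(\mu+\beta)/\sigma=1+q^2$. Combining this with the strong convexity of the proximal subproblem gives, for every $p$,

$$J(p_{j+1})\le J(p)+\tfrac12\|p-p_j\|^2-\tfrac12\|p-p_{j+1}\|^2+\tfrac{q^2}2\|p_{j+1}-p_j\|^2.$$

Taking $p=p_j$ shows that each step decreases $J$ by at least $\frac{1-q^2}2\|p_{j+1}-p_j\|^2$. Taking $p=p^\star$ and summing over $j<N$ then gives

$$N(\ell-\widehat\ell)\le\frac\sigma2\|p^\star\|^2+\frac{q^2}{1-q^2}\,\ell\le17\kappa^2\ell,$$

because $q^2/(1-q^2)=(\sqrt\kappa-1)^2/(4\sqrt\kappa)\le\kappa^2$. ∎

### A.4 Proof of Proposition 3 (squared loss)

Put $r=\theta-\nu y$, so that $L_{\Omega\oplus\Omega^*}(y,\theta)=\|r\|^2/(2\nu)$. By (2) and (1),

$$q\,\overline L_\Omega(y,\theta)=\frac{\|r\|^2}2\Big(\frac1{\beta-\nu}+\frac1{\nu-\mu}\Big)=\frac{\|r\|^2}{2\nu q}.$$

In (3), first maximize over $y'$ with $r'=\theta'-\nu y'$ fixed. This gives

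$$\underline L_\Omega(y,\theta)=\sup_{r'}\Big\{\frac{\|r-r'\|^2}{4\nu}-\frac{\|r'\|^2}{2\nu q^2}\Big\}=\frac{\|r\|^2}{2\nu(2-q^2)}.\qquad∎$$

### A.5 Proof of Proposition 4 (relaxation gap)

Define the positive numbers

$$t_1=1-\frac{q(1+q)}2,\qquad t_2=1+\frac{q(1-q)}2.$$

They satisfy

$$t_2-t_1=q,\qquad \beta(t_2-1)^2=\mu(1-t_1)^2,\qquad \frac{t_2}{t_1}=\frac{\kappa+3\sqrt\kappa}{1+3\sqrt\kappa}<\sqrt\kappa.$$

**Upper bound.** Assume $y=\theta=0$. For any $(x,g)$, bound $\overline L_\Omega(x,g)$ from below by choosing $z_i=t_ix$ in (2). The two quadratic terms cancel, and we obtain

$$-\langle x,g\rangle-\overline L_\Omega(x,g)\le\frac{\Omega(t_1x)-\Omega(t_2x)}q=\frac1q\int_{t_1}^{t_2}\langle tx,-\nabla\Omega(tx)\rangle\,\frac{dt}t.\tag{12}$$

The inner product under the integral is at most $L_{F[\partial\Omega]}(0,0)$. Since $\frac1q\log(t_2/t_1)=R(\kappa)$, the bound follows.

**Sharpness.** Put $\bar x=(\nu t_1t_2)^{-1/2}$ and $x_i=t_i\bar x$. Let $\Omega_\star(x)=-\log x$ on $[x_1,x_2]$. Extend it on each side by its second-order Taylor polynomial at the endpoint. Its second derivative lies in

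$$[\nu t_1/t_2,\ \nu t_2/t_1]\subset(\mu,\beta),$$

so $\Omega_\star\in\mathcal F_{\mu,\beta}$. The function $-x\Omega_\star'(x)$ equals $1$ on $[x_1,x_2]$, and equals $1-(1-x/x_i)^2$ beyond the endpoint $x_i$. Hence $L_{F[\partial\Omega_\star]}(0,0)=1$.

By (1),

$$\frac1{x_1}-\frac1{x_2}=q\nu\bar x=\mu(\bar x-x_1)+\beta(x_2-\bar x).$$

We may therefore define

$$\bar g=\Omega_\star'(x_1)+\mu(\bar x-x_1)=\Omega_\star'(x_2)+\beta(\bar x-x_2).$$

These equations say that $(x_1,x_2)$ is a stationary point of the concave objective (2) at $(\bar x,\bar g)$. It is thus a maximizer, and (12) is an equality:

$$-\bar x\bar g-\overline L_{\Omega_\star}(\bar x,\bar g)=\frac1q\log\frac{x_2}{x_1}=R(\kappa).\tag{13}$$

Together with the upper bound, this gives $\underline L_{\Omega_\star}(0,0)=R(\kappa)$. ∎

### A.6 Proof of Proposition 5 (range of tractable losses)

Fix $(y',\theta')$ with finite upper loss, and $s>0$ with $\nu s^2>\overline L_\Omega(y',\theta')$. Choose $\varepsilon$ satisfying (7), and take $K=[-w,w]$ as in Lemma 3.

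Both $\Omega^{[n]}$ and $\Omega_K$ have gradient $(\nabla\Omega(y),0)$ at $(y,0)$. So one bound $D$ in Definition 2 serves for all $n$ and $w$.

Fix $\eta>0$ and run the evaluation algorithm on both generators. For large $n$, Lemma 3 shows that the outputs differ with probability less than $1/3$. With positive probability, both runs therefore succeed and agree. Hence, for each large $n$, some $w$ satisfies

$$\big|\ell_n-L_{\Omega_K}((y,0),(\theta,0))\big|\le2\eta.\tag{14}$$

**Item 1.** By Lemma 2, the Fitzpatrick loss of $\Omega_K$ at $((y,0),(\theta,0))$ is at least $\langle y'-y,\theta-\theta'\rangle-\nu s^2$. By (14),

$$\liminf_n\ell_n\ge\langle y'-y,\theta-\theta'\rangle-\nu s^2-2\eta.$$

Let $\eta\downarrow0$ and $\nu s^2\downarrow\overline L_\Omega(y',\theta')$, and take the supremum over $(y',\theta')$.

**Item 2.** We may assume $\overline L_\Omega(y,\theta)<\infty$, and take $(y',\theta')=(y,\theta)$. The two points $((y,\pm sw),(\theta,\pm\nu sw))$ belong to $\partial\Omega_K$. At each of them, the loss is zero and the inner product is $\langle y,\theta\rangle+\nu s^2$. Joint convexity at their midpoint gives

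$$L_{\Omega_K}((y,0),(\theta,0))\le\nu s^2.$$

We conclude from (14) by taking the same limits.

**Optimality of both bounds.** By items 1 and 2, every tractable, stable, representative rule lies between $\underline L$ and $\overline L$.

Formulas (2) and (3) are additive over independent blocks, and the padding block contributes zero. So $\underline L$ is stable. It is representative by Proposition 1. It is tractable by Proposition 2, since $\underline L_\Omega\le L_{\Omega\oplus\Omega^*}\le2D^2/\mu$ on the inputs of Definition 2.

For the other end, compute the upper loss with looser constants $0<\mu'<\mu$ and $\beta'>\beta$. This defines a stable, representative rule on $\mathcal F_{\mu,\beta}$. Problem (2) is now smooth and strongly concave, so the rule is finite, and gradient ascent from $(y,y)$ shows that it is tractable. As $\mu'\uparrow\mu$ and $\beta'\downarrow\beta$, the expression in braces in (2) increases to its original value. Its supremum does too, so these rules converge pointwise to $\overline L$. ∎

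### A.7 Proof of Proposition 6 (characterization)

Suppose $L$ is tractable on every class, and fix $\Omega$. For all large $\beta$, we have $\Omega\in\mathcal F_{1/\beta,\beta}$, a class with $\nu=1$. Proposition 5 gives $\underline L_\Omega\le L_\Omega\le\overline L_\Omega$. The middle term does not depend on $\beta$, and both outer terms tend to $L_{\Omega\oplus\Omega^*}$ by Proposition 1.

Conversely, gradient descent on $\Omega-\langle\cdot,\theta\rangle$, started at $y$, evaluates the Fenchel-Young loss with a dimension-free number of queries. ∎

### A.8 Proof of Proposition 7 (approximation threshold)

**Item 1.** Put $\delta=1-R(\kappa)/\rho$, and apply Proposition 2 with $N\ge17\kappa^2/\delta$. By Proposition 4, the output $\widehat\ell/(1-\delta)$ has ratio $\rho$.

**Hard instances.** Let $\rho<R(\kappa)$. By (13), there are rational $s$ and $\varepsilon$ that satisfy (7) for $\Omega_\star$ at $(\bar x,\bar g)$, and for which

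$$\rho':=-\bar x\bar g-\nu s^2>\rho.$$

Let $\Omega_K$ be given by Lemma 2 for these data. The Fitzpatrick loss of $\Omega_\star^{[n]}$ at $(0,0)$ is $1$. That of $\Omega_K$ is at least $\rho'$ whenever $K$ contains a unit vector.

**Item 2.** Take $n=k-1$ and $K=\{w\}$. No output is correct for both generators. The outputs must therefore differ with probability at least $1/3$. Lemma 3 gives $N\ge\frac16e^{\varepsilon^2(k-1)/2}$.

**Item 3.** A Label Cover instance $I$ consists of a bipartite graph $(U,V,E)$, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $l$ satisfies $e=(u,v)$ if $\pi_e(l_v)=l_u$. We use the following theorem [20, 21]. For each fixed $\varepsilon>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\varepsilon^2$ can be.

Consider the families of vectors $\xi_i\in\mathbb R_+^\Sigma$, for $i\in U\cup V$, that have a common total mass $\tau\in[0,1]$ and satisfy

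$$\xi_u(j)=\sum_{j':\,\pi_e(j')=j}\xi_v(j')\qquad\text{for all }e=(u,v)\in E,\ j\in\Sigma.$$

They form a polytope containing $0$. Let $K$ be its image under

$$\xi\mapsto w=\Big(\sqrt{\deg(u)/|E|}\;\xi_u\Big)_{u\in U}.$$

Then $K$ is a compact convex subset of the unit ball. Set $\Omega_I=\Omega_K$.

If a labeling satisfies every edge, its indicator vectors give a unit vector in $K$. The Fitzpatrick loss at $(0,0)$ is then at least $\rho'$.

Suppose instead that no labeling satisfies more than a fraction $\varepsilon^2$ of the edges. Given $\xi$ with $\tau=1$, draw the labels independently from the distributions $\xi_i$. An edge $(u,v)$ is satisfied with probability $\|\xi_u\|^2$, so the expected satisfied fraction is $\|w\|^2$. Thus $\|w\|\le\varepsilon$, and rescaling gives the same bound for $\tau<1$. By Lemma 2, $\Omega_K=\Omega_\star^{[n]}$ everywhere, and the loss is $1$. An algorithm with ratio $\rho$ distinguishes the two cases.

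It remains to evaluate $\Omega_K$ in polynomial time. The support function $h_K$ is the value of a linear program. Let $\psi$ be the fixed one-dimensional function corresponding to $\Omega_\star$. By Lemma 1, its second derivative has the form

$$\frac{\Omega_\star''-\mu}{\beta-\Omega_\star''},$$

which is bounded above and away from zero. The same lemma lets us compute $\psi$ and $\psi^*$ by bisection.

Formulas (9) and (4) express $\Omega_K$ through two nested minimizations of finite convex functions. The following bounds hold with constants $C,C'>0$ independent of $K$ and $n$:

- The function $\max\{\psi_0^*,B\}$ is at least $C'\|\cdot\|^2-C$, and is at most $C$ at the origin.
- Consequently $\psi_K\ge\chi\ge-C$. Also $\psi_K(0)\le\max\{A(0),\psi_0(0)\}\le C$.

Both minimizations can therefore be restricted to known balls, of radius proportional to one plus the norm of the argument. A finite convex function with an approximate evaluation oracle can be minimized over a ball in oracle-polynomial time [22, Theorem 4.3.13]. Applying this twice evaluates $\Omega_K$ to accuracy $2^{-p}$. Since $\Omega_K$ is $\beta$-smooth, finite differences give its gradient. ∎

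### A.9 Proof of Proposition 8 (training)

Use the hard instances of Appendix A.8 with $\rho=1$, $n=k-1$ and $K=\{w\}$, where $w$ is as in Lemma 3. Put

$$\Delta=\rho'-1>0,\qquad \bar w=(0,w),\qquad D=|\Omega_\star'(0)|=\|\nabla\Omega_K(0)\|.$$

Write

$$\phi_\theta(y')=\langle y',\theta-\nabla\Omega_K(y')\rangle,\qquad G(\theta)=\max_{y'}\phi_\theta(y')=L_{F[\partial\Omega_K]}(0,\theta).$$

All constants below are independent of $n$ and $w$.

**Maximizers are correlated with $w$.** Strong convexity gives

$$\phi_\theta(y')\le(\|\theta\|+D)\|y'\|-\mu\|y'\|^2.$$

For $\|\theta\|\le1$, every maximizer therefore lies in the ball of radius $M=(1+D)/\mu$. On this ball, $\phi_0$ is Lipschitz with constant $C=D+2\beta M$. We also have $\rho'\le G(0)\le D^2/(4\mu)$.

Let $r=\min\{1,\Delta/(4M)\}$ and $\|\theta\|\le r$. Any maximizer $y'=(x,z)$ of $\phi_\theta$ satisfies

$$\phi_0(y')\ge G(0)-2rM\ge1+\Delta/2.$$

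By Lemma 2, $\phi_0\le1$ wherever $\langle z,w\rangle\le\varepsilon\|z\|$, and in particular at $(x,0)$. It follows that $\langle z,w\rangle>\varepsilon\|z\|$ and $\|z\|\ge\Delta/(2C)$. Hence

$$\langle y',\bar w\rangle\ge\delta:=\frac{\varepsilon\Delta}{2C}.\tag{15}$$

**Approximate minimizers are correlated with $-w$.** Choose $\lambda$ so large that

$$\tau:=\frac\delta{2\lambda}\le\frac r2\qquad\text{and}\qquad\frac{\lambda r^2}8\ge\frac{D^2}{4\mu}+1.$$

Take $0<\eta<\min\{1,\lambda\tau^2/2\}$, and let $\theta$ minimize $\mathcal R$ to within $\eta$. Since $G\ge0$, comparison with $\mathcal R(0)$ gives $\|\theta\|\le r/2$.

Apply (15) to a maximizer at $\theta-\tau\bar w$. This gives $G(\theta)\ge G(\theta-\tau\bar w)+\tau\delta$, and so

$$\eta\ge\mathcal R(\theta)-\mathcal R(\theta-\tau\bar w)\ge\lambda\tau\Big(\frac32\tau+\langle\theta,\bar w\rangle\Big).$$

Consequently, $\langle\theta,\bar w\rangle<-\tau$.

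**Counting queries.** The output of an algorithm run on $\Omega_\star^{[n]}$ is independent of $w$. By Hoeffding's inequality, it satisfies both $\|\theta\|\le r/2$ and $\langle\theta,\bar w\rangle<-\tau$ with probability at most $e^{-2n\tau^2/r^2}$. By Lemma 3, an algorithm that succeeds with $N$ queries must have

$$\frac23\le2Ne^{-\varepsilon^2n/2}+e^{-2n\tau^2/r^2}.$$

The claim follows with $\gamma=\varepsilon^2/4$. ∎

### A.10 Proof of Proposition 9 (constrained generators)

The subdifferential of $\Omega$ is $\nabla\Psi$ plus the normal cone of $\mathcal C$. For $y\in\mathcal C$, a normal vector can only decrease the Fitzpatrick objective. Thus, as in [1],

$$L_{F[\partial\Omega]}(y,\theta)=\sup_{y'\in\mathcal C}\langle y'-y,\theta-\nabla\Psi(y')\rangle.\tag{16}$$

This is at most $\underline L_\Psi^{\mathcal C}(y,\theta)$, because $\overline L_\Psi$ vanishes on $\partial\Psi$. Next, $\overline L_\Psi\ge L_{\Psi\oplus\Psi^*}$ gives

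$$\underline L_\Psi^{\mathcal C}(y,\theta)\le\sup_{y'\in\mathcal C}\{\langle y',\theta\rangle-\Psi(y')\}+\sup_{\theta'}\{\langle y,\theta'\rangle-\Psi^*(\theta')\}-\langle y,\theta\rangle=L_{\Omega\oplus\Omega^*}(y,\theta).$$

For the ratio, translate so that $y=\theta=0$. Repeat (12) for $\Psi$ and $x\in\mathcal C$, with $z_1=(1-q)x$ and $z_2=x$, dropping the nonnegative $\mu$-term in (2). The segment $[z_1,z_2]$ lies in $\mathcal C$, so (16) bounds the inner product under the integral. The resulting factor is

$$\frac1q\log\frac1{1-q}=R(\kappa)+\frac1q\log\frac{2+q}{2+q-q^2}\le R(\kappa)+\frac q2.$$

For the lower bounds, replace each hard generator $f$ of Appendix A.8 by $t^2f(\cdot/t)$, which belongs to the same class. Identify its domain isometrically with the affine hull of the simplex in $\mathbb R^k$, placing the origin at the uniform distribution. Extend it to a function $\Psi$ on $\mathbb R^k$ by adding $\frac\nu2$ times the squared normal coordinate. Each query to $\Psi$ is simulated by one query to $f$.

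The hidden point $(\bar x,sw)$ has norm independent of $k$, and the simplex contains the ball of radius $1/k$ about its center within its affine hull. For a suitable rational $t$ of order $1/k$, the rescaled hidden point is therefore in the simplex.

By (16), the loss at the uniform target and $\theta=0$ is at most $t^2$ for the padded generator. It is at least $\rho't^2$ when $K$ contains a unit vector. Both lower-bound arguments of Appendix A.8 then apply. ∎
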